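# Nonparametric estimation of pair correlation functions when every replicate has its own intensity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Replication makes it possible to estimate the pair correlation function (PCF) of a point process without modelling the intensity, provided that all replicates share that intensity. We determine how far this requirement can be relaxed. Each of $m$ independent and identically distributed patterns in a cube $D\subset\mathbb R^d$ has its own random intensity and its own translation invariant PCF. The intensities need not be smooth, and they lie in an unknown linear space of dimension at most $K$, where $K\ge2$. Under boundedness, weak dependence, nondegeneracy and Lipschitz conditions on the patterns and their PCFs, we establish two sharp thresholds. The PCF of a given replicate can be estimated uniformly consistently if and only if $K=o(\min\{|D|,m\})$. The pooled PCF, and the entire population distribution of the PCFs, can be so estimated if and only if $K=o(\min\{|D|,m\log m\})$. Thus clustering can be separated from heterogeneity even when the dimension of the heterogeneity exceeds the number of replicates. When $|D|\ge m^{d+4}$, the minimax error for the pooled PCF at a given lag is of order $\min\{1,m^{-1/2}+K/(m\log m)\}$, and it is attained without knowing $K$. The estimators extend the extrapolation used for unseen species from categories to arbitrary bounded random vectors.

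**MSC2020 subject classifications:** Primary 62M30; secondary 62G05, 62C20.

**Keywords and phrases:** Heterogeneity, low rank, minimax estimation, pair correlation function, replicated point patterns, unseen species.

## 1. Introduction

An excess of close pairs in a point pattern may come from interaction between the points or from variation in the intensity. The pair correlation function (PCF) of an inhomogeneous process is meant to measure the first effect after removing the second (Baddeley et al., 2000). A single pattern cannot in general separate the two (Bartlett, 1964), so PCF estimators usually depend on a parametric or smooth estimate of the intensity.

Xu et al. (2020b) showed that replication removes this dependence. They compare pairs within a replicate with pairs formed from two different replicates, and the unknown intensity cancels. The cancellation requires all replicates to have the same intensity, a restriction that they single out in their discussion. In their application the replicates are social media users, each of whom may have a personal daily and weekly routine. Such differences are then counted as clustering. For instance, if the intensity of replicate $i$ is $Z_i\lambda(\cdot)$, the ratio of expected pair counts is inflated by $\mathbb EZ^2/(\mathbb EZ)^2$. This leads to the question studied here: how different can the replicates be before replication ceases to help?

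Earlier work on heterogeneous replicates takes other routes. Gervini (2016) and Xu et al. (2020a) fit component models to random intensities. Given its intensity, each replicate in these models is Poisson, so no interaction remains to be estimated. Bagchi and Illian (2015) model variation in estimated summary functions by mixed effects. In functional data analysis, Descary and Panaretos (2019) separate a low rank covariance from a banded one by matrix completion. Factor analysis recovers the diagonal of a low rank matrix from its other entries (Saunderson et al., 2012; Zhang et al., 2022). Applied to the $m\times m$ Gram matrix of the sampled intensities, such a rank constraint says nothing once the rank is allowed to reach $m$.

We assume that the intensities lie in, or close to, an unknown space of dimension at most $K$. The elements of that space may be arbitrarily rough, no covariates are observed, and the PCF may also vary between replicates. Under the regularity conditions of Section 3, Theorem 3.1 gives necessary and sufficient conditions for uniformly consistent estimation in a window $D$. For the PCF of a given replicate, $K$ must be small compared with both $|D|$ and $m$. For the pooled PCF, and for the distribution of the PCFs in the population, $m$ is replaced by $m\log m$. There is therefore a range of $K$ in which individual PCFs cannot be recovered although their distribution can. Theorem 3.2 gives the minimax rate for the pooled PCF in polynomially large windows.

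The method predicts one replicate sequentially from the others by the iteration of Kaczmarz (1937), and then extrapolates the resulting learning curve. Extrapolation beyond the sample size goes back to Good and Toulmin (1956). The logarithmic gain is known for discrete distributions (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2016, 2019), and we borrow Chebyshev weights and moment matching priors from that literature. Zeng et al. (2024) use such priors for causal inference with discrete covariates. Kong and Valiant (2017, 2018) use triangular parts of a Gram matrix to estimate spectral functionals from sublinear samples, for linear images of vectors with independent coordinates. Our vectors have neither that structure nor a division into categories. The main new tool is a variance bound for products of noncommuting random contractions, which holds for every bounded distribution (Lemma A.2).

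## 2. Methodology

Let $D=[0,\ell]^d$ and $n=|D|$. Let $(Z_i,X_i)$, $i=1,\dots,m$, be independent copies of $(Z,X)$, where $Z$ is an unobserved type and $X$ is a simple point process on $D$. Given $Z=z$, the process has joint intensities $\lambda_z^{(k)}$, $k\le4$, which are set to zero outside $D^k$. We write $\lambda_z=\lambda_z^{(1)}$ and assume that

$$\lambda_z^{(2)}(x,y)=\lambda_z(x)\lambda_z(y)g_z(x-y)$$

for an even function $g_z$, the PCF of type $z$. Define

$$\gamma_z(t)=\frac1n\int\lambda_z(x)\lambda_z(x+t)\,dx,\qquad \bar g(t)=\frac{\mathbb E\{\gamma_Z(t)g_Z(t)\}}{\mathbb E\gamma_Z(t)}.\tag{2.1}$$

Up to scale, $\gamma_z$ is the global normalizer of Shaw et al. (2021). We call $\bar g$ the pooled PCF.

Fix $R>0$ and let $I_R=[-R,R]^d$. We consider three targets on $I_R$: the individual PCF $g_{Z_1}$, the pooled PCF $\bar g$, and the law $\mathcal G$ of the random function $g_Z$. If all types have the same PCF, each target reduces to that PCF.

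### 2.1. Pair counts as inner products

Fix a lag $r\in I_R$ and a bandwidth $h\in(0,1]$. Put

$$k_h(t)=h^{-d}\prod_{j=1}^d(1-|t_j|/h)_+,\qquad w(t)=\tfrac12\{k_h(t-r)+k_h(t+r)\}.$$

The pair count within replicate $i$ is

$$\hat a_i=\frac1n\sum^{\ne}_{x,y\in X_i}w(x-y).$$

Its conditional mean is $a_z=\int wg_z\gamma_z$. Since $a_z/b_z$ is a local average of $g_z$ when $b_z=\int w\gamma_z$, the task is to estimate $b_z$.

Let $w^\pm=(k_h\pm w)/2$, so that $w=w^+-w^-$. With $Q=[0,h]^d$, define

$$\chi^\pm(x)=\frac{1_Q(x)\pm1_Q(x+r)}{2h^d},\qquad u_i^\pm=\frac1{\sqrt n}\sum_{y\in X_i}\chi^\pm(\cdot-y),\qquad v_z^\pm=\frac{\chi^\pm*\lambda_z}{\sqrt n}.$$

The autocorrelation of $\chi^\pm$ is $w^\pm$. Hence, in $L^2(\mathbb R^d)$,

$$\langle u_i^\pm,u_j^\pm\rangle=\frac1n\sum_{x\in X_i}\sum_{y\in X_j}w^\pm(x-y),\qquad b_z=b_z^+-b_z^-,\quad b_z^\pm=\|v_z^\pm\|^2.\tag{2.2}$$

For $i\ne j$, the pair count in (2.2) is conditionally unbiased for $\langle v^\pm_{Z_i},v^\pm_{Z_j}\rangle$. We therefore see a noisy Gram matrix off its diagonal, and we need its diagonal.

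### 2.2. Extrapolated sequential estimator

Fix a sign and omit it from the notation. The tuning parameters are integers $1\le L\le M$, a step size $\kappa>0$ and a trimming level $B\in(0,\infty]$. Let $u_0$ belong to the replicate of interest, called the test replicate. Let $u_1,\dots,u_{4M}$ belong to other replicates, called the training block. Set $\tilde u_j=u_j1\{\|u_j\|^2\le B\}$ and compute recursively

$$\xi_j=\langle\tilde u_0,\tilde u_j\rangle-\kappa\sum_{1\le k<j}\langle\tilde u_j,\tilde u_k\rangle\xi_k,\qquad j=1,\dots,4M.\tag{2.3}$$

Then $\kappa\sum_{j\le l}\xi_j\tilde u_j$ is the Kaczmarz approximation of $\tilde u_0$ after $l$ steps.

Let $T_L$ be the Chebyshev polynomial of degree $L$ and let $\nu=\lfloor M/L\rfloor$. Define a polynomial $F$ and weights $\omega_l$ by

$$F(t)=\frac{1-T_L(2t-1)}{2L^2(1-t)},\qquad \sum_l\omega_lt^l=\frac{t^{2M}+\dots+t^{3M-1}}{M}\,F(t^\nu).\tag{2.4}$$

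The weights sum to one and vanish unless $2M\le l<4M$. Our estimator of $\|v_{Z_0}\|^2$ is

$$\hat b=\kappa\sum_l\omega_l\sum_{j=1}^l\xi_j\langle\tilde u_0,\tilde u_j\rangle.\tag{2.5}$$

Like the denominator in Xu et al. (2020b), this is a weighted sum of pair counts between replicates. The weights are now learned by solving one triangular system.

**Remark 2.1.** *If the vectors are drawn from an orthonormal system and $\kappa=1$, the inner sum in (2.5) indicates whether $u_0$ has occurred among the first $l$ training vectors. The weights then extrapolate a species accumulation curve. In general no two of our vectors need be equal or even close.*

## 3. Asymptotic properties

Fix a constant $A\ge2$. For $K\ge2$ and $\delta\in[0,1]$, let $\mathcal P(K,\delta)$ be the class of laws of $(Z,X)$ that satisfy the following conditions, for every type $z$.

**[C1]** $\lambda_z^{(k)}\le A$ for $k=1,\dots,4$.

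**[C2]** For all $x,s,t$,
$$\int|\lambda_z^{(2)}(x,y)-\lambda_z(x)\lambda_z(y)|\,dy\le A,$$
$$\int|\lambda_z^{(4)}(x,x+s,y,y+t)-\lambda_z^{(2)}(x,x+s)\lambda_z^{(2)}(y,y+t)|\,dy\le A.$$

**[C3]** On $I_{R+1}$, we have $\gamma_z\ge1/A$, and $g_z$ and $\bar g$ are Lipschitz with constant $A$.

**[C4]** There is a subspace $V\subset L^2(D)$ of dimension at most $K$ such that
$$\mathbb E\inf_{f\in V}\frac1n\int_D(\lambda_Z-f)^2\le\delta.$$

Conditions C1–C3 play the same roles as the boundedness, integrability and nondegeneracy conditions of Xu et al. (2020b). They allow the intensities to be discontinuous and to vanish on large sets. They also imply that $0\le g_z\le A^2$ on $I_{R+1}$. Condition C4 replaces the assumption of a common intensity. The space $V$ is unknown, and $\delta=0$ means that it contains the intensities exactly.

Let $\|\cdot\|_\infty$ be the supremum norm on $I_R$, and let $W$ be the associated 1-Wasserstein distance between laws on $C(I_R)$. The three minimax risks are

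$$\mathcal R_{\rm ind}=\inf_{\hat g}\sup\mathbb E\|\hat g-g_{Z_1}\|_\infty,\quad \mathcal R_{\rm pool}=\inf_{\hat g}\sup\mathbb E\|\hat g-\bar g\|_\infty,\quad \mathcal R_{\rm law}=\inf_{\hat{\mathcal G}}\sup\mathbb E\,W(\hat{\mathcal G},\mathcal G).$$

The suprema are over $\mathcal P(K,\delta)$, and the infima are over all functions of $X_1,\dots,X_m$. We write $\mathcal R_{\rm pool}(r)$ for the minimax risk under the loss $|\hat g(r)-\bar g(r)|$.

Throughout, $m\ge2$ and $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant depending on $d$ and $R$. Positive constants $c$ and $C$ depend only on $A,d,R$ and on any subscripts shown.

### 3.1. Thresholds for consistent estimation

**Theorem 3.1.** *Consider the classes defined by C1–C4 along any sequence of $(m,n,K,\delta)$ with $K\ge2$.*

*(a) $\mathcal R_{\rm ind}\to0$ if and only if $\delta\to0$ and $K=o(\min\{n,m\})$.*

*(b) $\mathcal R_{\rm law}\to0$ if and only if $\delta\to0$ and $K=o(\min\{n,m\log m\})$. The same condition is necessary and sufficient for $\mathcal R_{\rm pool}\to0$.*

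Sufficiency is proved in Appendix B, and necessity follows from Lemma 3.1 below.

The theorem places no restriction on the relative sizes of $m$ and $n$. Take, for example, $\delta=0$, $K\asymp m\sqrt{\log m}$ and $n\ge m\log m$. The $m$ sampled intensities may then be linearly independent, and no estimator recovers the PCF of a given replicate uniformly over the class. Nevertheless, the distribution of the PCFs can be estimated, and with it quantities such as the variance of $g_Z(r)$ between individuals.

**Remark 3.1.** *Condition C4 also covers nonlinear heterogeneity. Suppose that $z\in[0,1]^q$ and that $\lambda_z(x)$ is uniformly Lipschitz in $z$, with arbitrary dependence on $x$. Placing a grid on $[0,1]^q$ verifies C4 for all large $K$, with $\delta=O(K^{-2/q})$. Under C1–C3, all three targets are therefore estimable whenever $m,n\to\infty$, although the $Z_i$ are never observed.*

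### 3.2. Rates of convergence

**Lemma 3.1.** *For every $r\in I_R$,*
$$\mathcal R_{\rm ind}\ge c\min\Big\{1,\ \delta+\frac Kn+\frac Km\Big\},$$
$$\min\{\mathcal R_{\rm law},\mathcal R_{\rm pool}(r)\}\ge c\min\Big\{1,\ \delta+\frac Kn+\frac K{m\log m}+\frac1{\sqrt m}\Big\}.$$
*The lower bound $c\min\{1,\delta+K/n\}$ remains valid when all types are required to have the same PCF.*

See Appendix C for the proof. To attain the bound, define the bounded Lipschitz function

$$\mathcal Q(a,b^+,b^-)=\min\Big\{A^2,\ \frac{\max(a,0)}{\max(b^+-b^-,1/A)}\Big\}.$$

For $m\ge5$, let

$$M=\lfloor m/5\rfloor,\qquad L=\max\{1,\lfloor(\log m)/15\rfloor\}.\tag{3.1}$$

Take $M$ test replicates and one common training block of $4M$ other replicates. Let $\bar a$ and $\bar b^\pm$ be the averages of $\hat a_i$ and of (2.5) over the test replicates, and put $\hat g(r)=\mathcal Q(\bar a,\bar b^+,\bar b^-)$.

**Theorem 3.2.** *Under C1–C4, if $m\ge5$ and $n\ge m^{d+4}$, then for every $r\in I_R$,*
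$$\mathcal R_{\rm pool}(r)\asymp\min\Big\{1,\ \delta+\frac K{m\log m}+\frac1{\sqrt m}\Big\}.$$
*The rate is attained by $\hat g(r)$ with $h=m^{-1/2}$, $\kappa=A^{-2}$ and $B=\infty$. This estimator does not depend on $K$ or $\delta$.*

See Appendix B for the proof. In such windows, and with $\delta=0$, heterogeneity of dimension up to $\sqrt m\log m$ does not affect the rate.

### 3.3. The trace of a Gram matrix

Theorem 3.2 rests on a statement that does not involve point processes.

**Proposition 3.1.** *Let $v_1,\dots,v_m$, $m\ge5$, be independent copies of a random element $v$ of a separable real Hilbert space. Suppose that $\|v\|^2\le B<\infty$ and that $\mathbb E\,\mathrm{dist}^2(v,V)\le\delta$ for some subspace $V$ of dimension at most $K$. Compute $\bar b$ from these vectors, using (3.1) and $\kappa=1/B$. Then $\bar b$ depends only on the inner products $\langle v_i,v_j\rangle$ with $i\ne j$, and*
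$$\mathbb E\big|\bar b-\mathbb E\|v\|^2\big|\le C\Big(\delta+\frac{BK}{m\log m}+\frac B{\sqrt m}\Big)$$
*for an absolute constant $C$.*

See Appendix A for the proof. For fixed $B$ and $\delta=0$, the mean squared length of a random vector in dimension $K$ is thus estimable from inner products between distinct observations as soon as $m\gg K/\log K$. No assumption on the distribution is needed other than boundedness.

## 4. Discussion

A common intensity is not needed for replication to separate interaction from inhomogeneity. Under C1–C4, what matters for population summaries is whether the dimension of the heterogeneity is small relative to $\min\{|D|,m\log m\}$. We note three limits of the results.

First, the lower bounds that involve $m$ use populations in which the PCF differs between types. If a common PCF is assumed, the condition of Theorem 3.1(b) remains sufficient, and by Lemma 3.1 it is necessary when $n=O(m\log m)$. We have not determined the threshold for a common PCF in larger windows. Zeng et al. (2024) find, in a related problem, that homogeneity can enlarge the range of consistency.

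Second, the exact rate is established only for the pooled PCF and only when $n\ge m^{d+4}$. That exponent comes from a crude perturbation bound. For other window sizes and targets we have sharp thresholds but no matching rates, and the estimators are tuned using $K$.

Third, the upper bounds apply in particular to isotropic PCFs, but the processes in our lower bounds are not isotropic when $d\ge2$. Confidence bands and finite sample performance are not studied here.

## Appendix A: Sequential prediction in a Hilbert space

Put $\Gamma=6^L$ and $\varphi(x)=\sum_l\omega_l(1-x)^l$.

**Lemma A.1.** *We have $\sum_l|\omega_l|\le\Gamma$ and $\max_l|\omega_l|\le\Gamma/M$. For $x\in[0,1]$,*
$$0\le\varphi(x)\le1,\qquad x\varphi(x)\le\frac2{ML},\qquad 1-\varphi(x)\le5MLx.$$

*Proof.* With $2t-1=\cos\theta$, we have $F(t)=\sin^2(L\theta/2)/\{L^2\sin^2(\theta/2)\}$. Hence $F(1)=1$, and on $[0,1]$ we have $0\le F\le1$ and $(1-t)F(t)\le L^{-2}$.

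All roots of $F$ lie in $[0,1]$, so its coefficients alternate in sign. Their absolute sum is therefore $|F(-1)|\le\{1+T_L(3)\}/4\le6^L$. This gives the bounds on the weights, and (2.4) gives $0\le\varphi\le1$.

Let $t=(1-x)^\nu$ with $x<1$; the case $x=1$ is trivial. Then $\varphi(x)\le tF(t)$ and $\nu xt\le t\log(1/t)\le1-t$. Thus $x\varphi(x)\le1/(\nu L^2)\le2/(ML)$.

Finally, Markov's polynomial inequality gives $|F'|\le2L^2$ on $[0,1]$. Therefore $1-\varphi(x)\le3Mx+2L^2\nu x\le5MLx$. □

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a square integrable function of independent variables and $Y^{(j)}$ is any function of all but the $j$th, then $\mathrm{Var}\,Y\le\sum_j\mathbb E(Y-Y^{(j)})^2$.

Let $u,u_1,u_2,\dots$ be independent and identically distributed in a separable real Hilbert space, with $\|u\|^2\le B$ and $\kappa\le1/B$. Let $S=\mathbb E\,u\otimes u$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Define

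$$\Pi_l=(I-\kappa u_l\otimes u_l)\cdots(I-\kappa u_1\otimes u_1),\qquad \rho=\mathbb E\|\Pi_Mu\|^2\le B,$$

with $\Pi_0=I$. Each factor is a self-adjoint contraction, and $\Pi_l^*$ has the same law as $\Pi_l$. Taking $u$ as the test vector, induction in (2.3) gives $\xi_j=\langle u_j,\Pi_{j-1}u\rangle$ and $\Pi_lu=u-\kappa\sum_{j\le l}\xi_ju_j$. Hence

$$\hat b=\|u\|^2-\sum_l\omega_l\langle u,\Pi_lu\rangle.\tag{A.1}$$

**Lemma A.2.** *(a) We have $|\hat b|\le2\Gamma B$ and $\mathrm{Var}(\hat b\mid u)\le\kappa\Gamma^2B^3$. Moreover,*
$$\beta(u):=\mathbb E(\hat b\mid u)=\langle u,\{I-\varphi(\kappa S)\}u\rangle\in[0,B].$$

*(b) If $|\psi|\le1$ and $(u,\psi)$ is independent of the training block, then*
$$\mathrm{Var}\{\mathbb E(\psi\hat b\mid u_1,\dots,u_{4M})\}\le2\Gamma^2B\rho/M.$$

*(c) We have $\mathbb E(\|u\|^2-\hat b)^2\le\Gamma^2B\rho$ and $\rho\le2\sum_k\min\{\mu_k,1/(\kappa M)\}$.*

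*Proof.* Expanding one factor gives

$$\Pi_{j-1}^*\Pi_{j-1}-\Pi_j^*\Pi_j=\kappa(2-\kappa\|u_j\|^2)\,(\Pi_{j-1}^*u_j)\otimes(\Pi_{j-1}^*u_j).\tag{A.2}$$

Since $2-\kappa\|u_j\|^2\ge1$, it follows that for every vector $f$ and every $J\ge0$,

$$\kappa\sum_{j>J}\langle u_j,\Pi_{j-1}f\rangle^2\le\|\Pi_Jf\|^2.\tag{A.3}$$

Let $\Pi_{(j,l]}$ be the product of factors $j+1,\dots,l$. Omitting factor $j$ changes $\langle u,\Pi_lu\rangle$ by

$$\kappa\langle u,\Pi_{(j,l]}u_j\rangle\langle u_j,\Pi_{j-1}u\rangle.\tag{A.4}$$

(a) The bound on $|\hat b|$ follows from (A.1), and the formula for $\beta$ from $\mathbb E\Pi_l=(I-\kappa S)^l$. By (A.3), the squares of (A.4) sum over $j$ to at most $\kappa B^3$. The Efron–Stein and Minkowski inequalities now give the variance bound.

(b) Let $\mathbb E_0$ denote integration over $(u,\psi)$ alone, and put $Y_l=\mathbb E_0\{\psi\langle u,\Pi_lu\rangle\}$. For a fixed vector $f$, let $y_i(f)=\kappa\mathbb E\langle u,\Pi_if\rangle^2$. By (A.3),

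$$\sum_{i\ge J}y_i(f)\le\mathbb E\|\Pi_Jf\|^2.$$

By (A.4) and the Cauchy–Schwarz inequality, omitting factor $j$ changes $Y_l$ by an amount whose square is at most

$$\kappa\mathbb E_0\langle u,\Pi_{(j,l]}u_j\rangle^2\cdot\kappa\mathbb E_0\langle u,\Pi_{j-1}^*u_j\rangle^2.$$

Given $u_j$, these two factors are independent, with means $y_{l-j}(u_j)$ and $y_{j-1}(u_j)$. The Efron–Stein inequality therefore yields

$$\sum_{l\ge2M}\mathrm{Var}\,Y_l\le\mathbb E\sum_{i+i'\ge2M-1}y_i(u)y_{i'}(u)\le2\,\mathbb E\big(\|u\|^2\|\Pi_Mu\|^2\big)\le2B\rho.$$

The second inequality holds because one of $i,i'$ is at least $M$. It remains to note that

$$\mathrm{Var}\sum_l\omega_lY_l\le\Gamma\sum_l|\omega_l|\,\mathrm{Var}\,Y_l\le\frac{\Gamma^2}M\sum_{l\ge2M}\mathrm{Var}\,Y_l.$$

(c) For $l\ge M$ we have $|\langle u,\Pi_lu\rangle|\le\sqrt B\,\|\Pi_Mu\|$, which gives the first claim. For the second, sum (A.2) over $j\le M$ and take traces of these finite rank operators:

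$$\kappa\sum_{j=1}^M\|\Pi_{j-1}^*u_j\|^2\le\mathrm{tr}(I-\Pi_M^*\Pi_M)\le2\,\mathrm{tr}(I-\Pi_M).$$

The last step uses $(I-\Pi_M)^*(I-\Pi_M)\ge0$. Each norm on the left has mean square $\mathbb E\|\Pi_{j-1}u\|^2\ge\rho$. The right side has expectation $2\sum_k\{1-(1-\kappa\mu_k)^M\}\le2\sum_k\min(1,\kappa M\mu_k)$. □

*Proof of Proposition 3.1.* No vector is trimmed, so (2.3) and (2.5) involve only inner products of distinct vectors. Put $N=\kappa ML$ and $\Delta=\delta+K/N$. The assumption on $V$ implies $\sum_{k>K}\mu_k\le\delta$.

Let $E$ be the average of $\|v_i\|^2-\hat b_i$ over the test vectors. By Lemmas A.1 and A.2(a),

$$0\le\mathbb EE=\sum_k\mu_k\varphi(\kappa\mu_k)\le\delta+2K/N\le2\Delta.$$

Lemma A.2(c) gives $\rho\le2L\Delta$. Conditioning on the training block and using parts (b) and (c), we obtain

$$\sqrt{\mathrm{Var}\,E}\le\sqrt{3\Gamma^2B\rho/M}\le\sqrt{6\Gamma^2BL\Delta/M}\le\Delta+2B\Gamma^2L/M.$$

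Under (3.1) we have $\Gamma\le6m^{1/8}$, so the last term is $O(Bm^{-1/2})$. Also $N\ge c\,m\log m/B$. Finally, the test average of $\|v_i\|^2$ has standard deviation at most $B/\sqrt M$. □

## Appendix B: Proofs of the upper bounds

### B.1. Moments and bias

By C1 and C3, $a_z\le A$ and $b_z\ge1/A$, and both $a_z/b_z$ and $\mathbb Ea_Z/\mathbb Eb_Z$ are at most $A^2$. These ratios are weighted averages of $g_z$ and $\bar g$ near $\pm r$. Therefore

$$|\mathcal Q(a_z,b_z^+,b_z^-)-g_z(r)|\le Ch,\qquad|\mathcal Q(\mathbb Ea_Z,\mathbb Eb_Z^+,\mathbb Eb_Z^-)-\bar g(r)|\le Ch.\tag{B.1}$$

Fix a sign, and write $v=v_Z$ and $e=u-v$. Since $\|\chi\|_1\le1$, Young's inequality gives $\|v\|^2\le A^2$. By C4, it also gives $\mathbb E\,\mathrm{dist}^2(v,\chi*V)\le\delta$.

**Lemma B.1.** *We have $\mathbb E(e\mid Z)=0$ and, for every $f\in L^2(\mathbb R^d)$,*
$$\mathbb E(\langle e,f\rangle^2\mid Z)\le\frac{2A}n\|f\|^2,\qquad\mathbb E(\|u\|^2\mid Z)\le2Ah^{-d},\qquad\mathrm{Var}(\hat a\mid Z)\le\frac C{nh^d}.$$
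*If $B=4Ah^{-d}$, then $\tau:=\mathbb E[\|u\|^21\{\|u\|^2>B\}]\le C_h/n$.*

*Proof.* By C1, C2 and the inequality $2|f(x)f(y)|\le f(x)^2+f(y)^2$,

$$\mathrm{Var}\Big\{\sum_{x\in X}f(x)\Bigm|Z\Big\}\le2A\|f\|_2^2.\tag{B.2}$$

Together with Young's inequality, this proves the first bound.

For an even function $\psi$, the conditional variance of $\sum^{\ne}_{x,y\in X}\psi(x-y)$ equals

$$2\iint\psi(x-y)^2\lambda^{(2)}+4\iiint\psi(x-y)\psi(x-y')\lambda^{(3)}+\iiiint\psi(x-y)\psi(x'-y')\{\lambda^{(4)}-\lambda^{(2)}\otimes\lambda^{(2)}\}.$$

By C1 and C2, this is at most $nA(2\|\psi\|_2^2+5\|\psi\|_1^2)$. Taking $\psi=w$ bounds the variance of $\hat a$.

Next,

$$n\|u\|^2=w^\pm(0)\,\#X+\sum^{\ne}_{x,y\in X}w^\pm(x-y),$$

where $|w^\pm|\le h^{-d}$ and $\|w^\pm\|_1\le1$. Thus $\|u\|^2$ has conditional mean at most $2Ah^{-d}=B/2$. By (B.2) and the pair variance bound, its conditional variance is at most $C_h/n$. On the event $\|u\|^2>B$, we have $\|u\|^2\le4\{\|u\|^2-\mathbb E(\|u\|^2\mid Z)\}^2/B$. This gives the bound on $\tau$. □

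**Lemma B.2.** *Let $B=4Ah^{-d}$, $\kappa\le1/B$ and $N=\kappa ML$. Let $\beta$ be the function of Lemma A.2 for the trimmed vectors. Then*
$$\mathbb E\big|\beta(\tilde u)-\|v\|^2\big|\le C_h\Big(\delta+\frac KN+\frac Nn+\frac1{\sqrt n}\Big).$$

*Proof.* Let $\Sigma$, $S$ and $\tilde S$ be the second moment operators of $v$, $u$ and $\tilde u$. Then $\Sigma\le S$, and $S-\tilde S$ is positive semidefinite with trace $\tau$. Put $\Phi=\varphi(\kappa\tilde S)$ and $\Psi=I-\Phi$. Lemma A.1 gives

$$0\le\Phi\le I,\qquad\|\Phi\tilde S\|\le2/N,\qquad\mathrm{tr}\,\Psi\le5NB.$$

Replacing $\beta(\tilde u)=\langle\tilde u,\Psi\tilde u\rangle$ by $\langle u,\Psi u\rangle$ costs at most $\tau$ in expectation. Moreover,

$$\langle u,\Psi u\rangle-\|v\|^2=2\langle\Psi v,e\rangle+\langle e,\Psi e\rangle-\langle v,\Phi v\rangle.$$

By Lemma B.1, the first term has expected absolute value at most $Cn^{-1/2}$. The second is nonnegative, with expectation at most $(2A/n)\,\mathrm{tr}\,\Psi\le10ABN/n$.

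It remains to bound $\mathbb E\langle v,\Phi v\rangle=\mathrm{tr}(\Phi\Sigma)$. Let $\Sigma_K$ be the part of $\Sigma$ associated with its $K$ largest eigenvalues. Then $\Sigma_K\le S$ and $\mathrm{tr}(\Sigma-\Sigma_K)\le\delta$. Let $P$ be the orthogonal projection onto the range of $\Phi^{1/2}\Sigma_K\Phi^{1/2}$, which has dimension at most $K$. Then

$$\mathrm{tr}(\Phi\Sigma)\le\delta+\mathrm{tr}(P\Phi^{1/2}S\Phi^{1/2}P)\le\delta+K\|\Phi\tilde S\|+\tau.\qquad\square$$

### B.2. Sufficiency in Theorem 3.1

The conditions of either part force $m,n\to\infty$. It suffices to construct, for each fixed $h$, estimators whose maximal risk has upper limit at most $Ch$. All limits below are uniform over $\mathcal P(K,\delta)$.

Take $B=4Ah^{-d}$ and a finite $h$-net $r_1,\dots,r_J$ of $I_R$. Let $\zeta(z)\in[0,A^2]^{3J}$ collect the values of $(a_z,b_z^+,b_z^-)$ at these lags. Define $\mathcal I:\mathbb R^{3J}\to C(I_R)$ by applying $\mathcal Q$ at each lag and interpolating with a continuous partition of unity, subordinate to the balls of radius $2h$ about the $r_j$. This map is bounded, and it is Lipschitz in the supremum norms with a constant depending only on $A$. By (B.1) and C3,

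$$\|\mathcal I\{\zeta(z)\}-g_z\|_\infty\le Ch,\qquad\|\mathcal I\{\mathbb E\zeta(Z)\}-\bar g\|_\infty\le Ch.\tag{B.3}$$

*Part (a).* Choose $L=1$, $M=\lfloor m/5\rfloor$, $N=(K\min\{m,n\})^{1/2}$ and $\kappa=N/M$. Then $\kappa$, $K/N$ and $N/n$ all tend to zero. Use $X_1$ as the test replicate. By Lemmas A.2(a), B.1 and B.2, the statistics $(\hat a_1,\hat b^+,\hat b^-)$ estimate the coordinates of $\zeta(Z_1)$ with vanishing mean absolute error. Applying $\mathcal I$ and (B.3) proves the claim.

*Part (b).* We first estimate all mixed moments of $\zeta(Z)$ up to a fixed degree $q$. Choose

$$M=\Big\lfloor\frac m{4q+1}\Big\rfloor,\quad L=\max\Big\{1,\Big\lfloor\frac{\log m}{15q}\Big\rfloor\Big\},\quad N=(K\min\{n,m\log m\})^{1/2},\quad\kappa=\frac N{ML}.$$

Again $\kappa$, $K/N$ and $N/n$ tend to zero, and now $\Gamma^q\le6^qm^{1/8}$. Form $M$ test replicates and $q$ disjoint training blocks.

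Consider a monomial with at most $q$ factors. For each test replicate, estimate a factor $a_Z$ by $\min(\hat a,A)$. If the $s$th factor is $b_Z^\pm$, estimate it by (2.5) using the $s$th training block. Multiply these estimates, and let $Y$ be the average of the product over the test replicates.

Given a test replicate, the blocks are independent. The conditional mean of the product is therefore a product of terms $\min(\hat a,A)$ and $\beta(\tilde u)$, all in $[0,B]$. By Lemmas B.1 and B.2, each term converges in mean to the corresponding coordinate of $\zeta(Z)$. Telescoping the product shows that the bias of $Y$ tends to zero.

Given all training blocks, $Y$ has variance at most $(2\Gamma B)^{2q}/M$. For the variance of its conditional mean, apply the Efron–Stein inequality to the $q$ blocks. With all blocks but one fixed, Lemma A.2(b) applies, with $\psi$ equal to the product of the other factors divided by $(2\Gamma B)^{q-1}$. Altogether,

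$$\mathrm{Var}\,Y\le C_{h,q}\Gamma^{2q}/M\to0.$$

Thus every moment of degree at most $q$ is estimated consistently. Taking $q=1$ and applying $\mathcal I$ to the estimated mean proves the claim for $\mathcal R_{\rm pool}$.

For $\mathcal R_{\rm law}$, recall that the probability measures on $[0,A^2]^{3J}$ form a compact set in the Wasserstein distance and are determined by their moments. Hence there are $q$ and $\epsilon>0$ such that two such measures are within distance $h$ whenever their moments up to degree $q$ differ by at most $\epsilon$.

Fix a finite family of measures that approximates every attainable vector of these moments to within $\epsilon/4$. Let $\hat H$ be the member whose moments are closest to the estimated ones in the maximum norm. When all estimated moments have error at most $\epsilon/4$, the moments of $\hat H$ have error at most $3\epsilon/4$. So, with probability tending to one, $\hat H$ is within distance $h$ of the law of $\zeta(Z)$. By (B.3), the image of $\hat H$ under the bounded Lipschitz map $\mathcal I$ estimates $\mathcal G$ with risk at most $Ch+o(1)$. □

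### B.3. Proof of Theorem 3.2

The lower bound is contained in Lemma 3.1. For the upper bound, Lemma B.1 gives $\mathbb E|\bar a-\mathbb Ea_Z|\le Cm^{-1/2}$.

Fix a sign and write $v_i=v_{Z_i}$. Let $\bar b^\circ$ be the version of $\bar b$ computed from the unobserved $v_i$. Proposition 3.1, with bound $A^2$, gives

$$\mathbb E|\bar b^\circ-\mathbb Eb_Z^\pm|\le C\{\delta+K/(m\log m)+m^{-1/2}\}.\tag{B.4}$$

To compare $\bar b$ with $\bar b^\circ$, put

$$\varepsilon^2=\sum_{i\ne j}\big(\langle u_i,u_j\rangle-\langle v_i,v_j\rangle\big)^2.$$

Each difference equals $\langle e_i,u_j\rangle+\langle v_i,e_j\rangle$. By Lemma B.1 and the condition $n\ge m^{d+4}$,

$$\mathbb E\varepsilon^2\le Cm^2/(nh^d)\le Cm^{-5/2}.$$

For a given test replicate, write (2.3) as $(I+\mathbf T)\xi=y$. Here $y_j=\langle u_0,u_j\rangle$, and $\mathbf T$ is strictly lower triangular with entries $\kappa\langle u_j,u_k\rangle$. Define $\mathbf T^\circ,\xi^\circ,y^\circ$ in the same way from the $v_i$. For every real vector $x$,

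$$x^{\top}(I+\mathbf T^\circ)x=\|x\|^2+\frac\kappa2\Big(\Big\|\sum_jx_jv_j\Big\|^2-\sum_jx_j^2\|v_j\|^2\Big)\ge\frac12\|x\|^2.$$

On the event $\{\varepsilon\le1/4\}$ we have $\|\mathbf T-\mathbf T^\circ\|\le1/4$, and hence $\|(I+\mathbf T)^{-1}\|\le4$. Also $\|y-y^\circ\|\le\varepsilon$ and $\|y\|\le C\sqrt m$, while (A.3) gives $\|\xi^\circ\|\le A^2$. On this event, therefore,

$$\|\xi-\xi^\circ\|=\big\|(I+\mathbf T)^{-1}\{y-y^\circ-(\mathbf T-\mathbf T^\circ)\xi^\circ\}\big\|\le C\varepsilon.$$

Since $\hat b=\kappa\sum_j(\sum_{l\ge j}\omega_l)\xi_jy_j$, it follows that $|\bar b-\bar b^\circ|\le C\Gamma\sqrt m\,\varepsilon$ on the same event. The expectation of this bound is at most $Cm^{1/8+1/2-5/4}\le Cm^{-1/2}$.

The complementary event has probability at most $Cm^{-5/2}$. As $\mathcal Q$ is bounded and Lipschitz, (B.1) and (B.4) complete the proof. □

## Appendix C: Proof of the lower bounds

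We prove Lemma 3.1 at a fixed lag $r\in I_R$. For $\mathcal R_{\rm law}$ it suffices to consider the estimation of $\mathbb Eg_Z(r)$, which is a 1-Lipschitz functional of $\mathcal G$.

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that two priors give data distributions at total variation distance at most $1/2$. Suppose also that under the respective priors a real target is within $s/4$ of $\theta_+$ or $\theta_-$ with probability at least $7/8$, where $s=|\theta_+-\theta_-|$. Then the minimax mean absolute error is at least $s/32$.

### C.1. Two kinds of replicates

Let $1\le J\le J_*=\lfloor\ell/\{3(R+1)\}\rfloor$, and consider the nonnegative Fejér kernel

$$\Theta(s)=\frac1J\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)e^{\mathrm i\pi ks/\ell}.$$

For $j\in\{0,\dots,2J-1\}^d$, put $\psi_j(x)=\prod_{i=1}^d\frac12\Theta(x_i-j_i\ell/J)$. Then $\psi_j\ge0$, $\sum_j\psi_j=1$ and $\int_D\psi_j\le n/J^d$.

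Let $f=\sum_j\epsilon_j\psi_j$, where the $\epsilon_j$ are independent symmetric signs. Then $|f|\le1$, and $f$ belongs to a space of trigonometric polynomials that has dimension $(2J-1)^d$ and contains the constants. Orthogonality on the grid shows that the covariance of $f(x)$ and $f(y)$ is $\sum_j\psi_j(x)\psi_j(y)=c_J(x-y)$, where

$$c_J(t)=\prod_{i=1}^d\frac1{2J}\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)^2\cos\frac{\pi kt_i}\ell.$$

In particular, $0\le c_J\le1$ and $\int_Dc_J(x-y)\,dy\le n/J^d$. At $t=r$ each cosine is at least $1/2$, and $\sum_{|k|<J}(1-|k|/J)^2\ge2J/3$. Hence $c_J(r)\ge6^{-d}$. By Bernstein's inequality for trigonometric polynomials, the partial derivatives of $f$ and $c_J$ are bounded by $\pi J/\ell\le2$.

For a small amplitude $\alpha>0$, we define two kinds of types.

- A *Poisson type* is indexed by a fixed realization of $f$, or by $f=0$. Its patterns are Poisson with intensity $1+\alpha f$, so its PCF is $1$.
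- The *Cox type* generates a Cox process directed by $1+\alpha f$, with a new $f$ for every pattern. Its intensity is $1$ and its PCF is $1+\alpha^2c_J$.

There is a constant $c_1>0$ such that every mixture of these types satisfies C1–C3 whenever $\alpha^2\le c_1J^d/n$. Condition C1 holds for $\alpha\le1/6$. Condition C2 is trivial for Poisson types. For the Cox type, its first integral is at most $\alpha^2n/J^d$. Its second integrand, at $x_1,\dots,x_4\in D$ and with $c_{ij}=c_J(x_i-x_j)$, is the absolute value of

$$\alpha^2(c_{13}+c_{14}+c_{23}+c_{24})+\alpha^4\Big(c_{13}c_{24}+c_{14}c_{23}-2\sum_j\prod_{i=1}^4\psi_j(x_i)\Big).$$

This is at most $4\alpha^2(c_{13}+c_{14}+c_{23}+c_{24})$, so the second integral is at most $16\alpha^2n/J^d$.

For C3, when $\ell\ge\ell_0$ every $\gamma_z$ lies in $[1/2,2]$ on $I_{R+1}$ and is Lipschitz there with constant $C$. Let $p_0$ be the probability of the Cox type and $\gamma_0$ its normalizer. Then

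$$\bar g=1+\alpha^2c_J\,p_0\gamma_0/\mathbb E\gamma_Z.\tag{C.1}$$

Thus $g_z$ and $\bar g$ have Lipschitz constants at most $C\alpha^2$, which verifies C3.

When $J=J_*$, we may take $\alpha$ to be a positive constant $\alpha_*$. The arguments below all use one fact: a single pattern from a Poisson type with randomly drawn $f$ has the same law as a pattern from the Cox type.

### C.2. The terms $K/n$, $\delta$, $m^{-1/2}$ and $K/m$

Compare two populations. In the first, every replicate is of the Cox type. In the second, $Z=f$ is random and indexes a Poisson type. The data have the same law in both. Each population has a common PCF, and the two PCFs differ at $r$ by at least $6^{-d}\alpha^2$.

The first population satisfies C4 with $V$ the constants. The second satisfies C4 if $(2J-1)^d\le K$. Taking the largest such $J\le J_*$ and $\alpha^2=c_1J^d/n$ gives the bound $c\min\{1,K/n\}$. The second population also satisfies C4, with $V$ the constants, if $\alpha^2\le\delta$. Taking $J=J_*$ and $\alpha^2=\min\{\alpha_*^2,\delta\}$ gives the bound $c\delta$. Both bounds apply to all three targets.

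From now on, let $J=J_*$ and $\alpha=\alpha_*$. Mix the Cox type with the Poisson type $f=0$, giving the former probability $1/2$ or $1/2+1/(4\sqrt m)$. By Pinsker's inequality the data laws are within total variation distance $1/2$. The values of $\bar g(r)=\mathbb Eg_Z(r)$ differ by at least $cm^{-1/2}$. This proves the term $m^{-1/2}$.

For the individual PCF, let $K'=\min\{K-1,m\}$. Define a prior by drawing independent fields $f_1,\dots,f_{K'}$. Give each resulting Poisson type probability $1/(2m)$, and give the remaining probability to the Cox type. Condition C4 holds with $V=\mathrm{span}(1,f_1,\dots,f_{K'})$.

Condition on the type labels and patterns of replicates $2,\dots,m$. Let $U$ be the number of Poisson labels that do not occur among them, so that $\mathbb EU\ge K'/2$. Replicate 1 is of the Cox type with probability at least $1/2$, and it has an unused Poisson label with probability $U/(2m)\le1/2$. The pattern $X_1$ has the same conditional law in these two cases, while $g_{Z_1}(r)$ differs by $\alpha^2c_J(r)$. The Bayes risk is therefore at least $\alpha^2c_J(r)\,\mathbb EU/(2m)\ge c\min\{1,K/m\}$.

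### C.3. The term $K/(m\log m)$

In view of the bound $cm^{-1/2}$, we may assume that $m$ is large and $K\ge\sqrt m$. In this subsection, let

$$L=\lceil2\log m\rceil,\qquad\bar p=\frac L{e^2m},\qquad K'=\min\{K-1,mL\}.$$

*The priors.* The construction follows the change of measure in Wu and Yang (2016). By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree less than $L$ satisfies

$$|q(0)|\le T_{L-1}\Big(\frac{L^2+1}{L^2-1}\Big)\sup_{[L^{-2},1]}|q|\le\Big(\frac{L+1}{L-1}\Big)^{L-1}\sup_{[L^{-2},1]}|q|\le e^2\sup_{[L^{-2},1]}|q|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\varsigma$ on $[L^{-2},1]$, of total variation at most $e^2$, such that $\int q\,d\varsigma=q(0)$ for these polynomials. The measure $\varsigma(dt)/(e^2L^2t)$ has total variation at most one. Complete its positive and negative parts to probability measures $\pi_+$ and $\pi_-$ by adding mass at zero. Then

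$$\int t\,d\pi_\pm\le L^{-2},\qquad\int t^j\,d(\pi_+-\pi_-)=\begin{cases}(eL)^{-2},&j=1,\\0,&2\le j\le L.\end{cases}\tag{C.2}$$

Draw $t_1,\dots,t_{K'}$ independently from $\pi_\pm$, and independently draw fields $f_1,\dots,f_{K'}$. Give Poisson type $k$ probability $p_k=\bar pt_k$, and give the Cox type probability $1-P$, where $P=\sum_kp_k$. If $P>1$, use only the Cox type. Every population obtained in this way belongs to $\mathcal P(K,0)$.

Even if some $t_k$ are drawn from $\pi_+$ and the others from $\pi_-$, we have $\mathbb EP\le e^{-2}$. Since $e^t\le1+(e-1)t$ on $[0,1]$, it follows that $\mathbb Ee^{P/\bar p}\le e^{1/(4\bar p)}$. Hence

$$\mathbb P(P>1/2)\le e^{-1/(4\bar p)}.\tag{C.3}$$

*Closeness of the data laws.* Change the laws of the $t_k$ from $\pi_+$ to $\pi_-$ one at a time. At step $k$, condition on all other weights and fields, and suppose that the other weights sum to at most $1/2$.

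The sample can be generated as follows. Mark each replicate independently with probability $\bar p$. A marked replicate is of type $k$ with probability $t_k$, and is of the Cox type otherwise. Unmarked replicates are drawn from a law that involves neither $t_k$ nor $f_k$.

Condition on the marked set, and let $s$ be its size. For a subset $E$ of the marked set, let $Q_E$ be the law of the marked patterns, integrated over $f_k$, when exactly those in $E$ are of type $k$. Then $Q_E=Q_\emptyset$ whenever $|E|\le1$. Given $t_k=t$, the marked patterns therefore have law

$$Q_\emptyset+\sum_{|E|\ge2}t^{|E|}(1-t)^{s-|E|}(Q_E-Q_\emptyset).$$

This polynomial in $t$ has degree at most $s$ and no linear term. By (C.2), its integrals under $\pi_+$ and $\pi_-$ agree when $s\le L$. Furthermore, $\mathbb P(s>L)\le(em\bar p/L)^L=e^{-L}$. Summing over $k$ and using (C.3), we find that the total variation distance between the two data laws is at most

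$$K'\{e^{-L}+e^{-1/(4\bar p)}\}=o(1).$$

*Separation of the targets.* Let $\gamma_k$ be the normalizer of type $k$, and put $Y=\sum_kp_k\gamma_k(r)/\gamma_0(r)$. On $\{P\le1/2\}$, (C.1) gives

$$\mathbb Eg_Z(r)=1+\alpha^2c_J(r)(1-P),\qquad\bar g(r)=1+\alpha^2c_J(r)\frac{1-P}{1-P+Y},$$

where the expectation on the left is over the population, with the prior draw held fixed.

The ratios $\gamma_k(r)/\gamma_0(r)$ are independent of each other and of the $p_k$. They are bounded by $2$ and have prior mean $\gamma^*=1+\alpha^2c_J(r)\in[1,2]$. Under the two priors, $(P,Y)$ therefore has means $(P_\pm,\gamma^*P_\pm)$, and (C.2) gives

$$P_+-P_-=\frac{K'}{e^4mL}\asymp\min\Big\{1,\frac K{m\log m}\Big\}.$$

The standard deviations of $P$ and $Y$ are at most $C\sqrt{K'}/m$. This is $o(P_+-P_-)$, because $K'\ge\sqrt m-1$.

Both targets are Lipschitz functions of $(P,Y)$ on $\{P\le1/2,\ Y\ge0\}$. The derivative of $x\mapsto(1-x)/(1-x+\gamma^*x)$ is at most $-1/4$ on $[0,1]$. Each target thus concentrates, under the two priors, around two values separated by at least $c(P_+-P_-)$, with fluctuations of smaller order. The method of two fuzzy hypotheses gives the bound $c\min\{1,K/(m\log m)\}$.

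Taking the largest of the bounds in Sections C.2 and C.3 proves Lemma 3.1, and with it the necessity in Theorem 3.1. □
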